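# Optimal control for multiscale elliptic systems: the sharp limits of rough polyharmonic splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rough polyharmonic splines (RPS) discretize optimal control problems for scalar elliptic equations with an error $O(H)$, however rough the coefficient is. We determine how far this extends to symmetric elliptic systems in three dimensions. We treat a quadratic tracking problem on the unit cube and the global (unlocalized) RPS basis on a uniform grid. Over all coefficients with eigenvalues in $[1,\kappa]$ and Lipschitz constant at most $1/\varepsilon$, where $\varepsilon\le H$, the worst combined error of state, co-state and control has the exact order $\min\{1,H\Gamma\}$. Here $\Gamma=1$ if $\kappa<5+2\sqrt6$, $\Gamma=\sqrt{1+\ln(H/\varepsilon)}$ if $\kappa=5+2\sqrt6$, and $\Gamma$ is an explicit power of $H/\varepsilon$ otherwise. The lower bounds also hold for anisotropic linear elasticity. For $\kappa\ge5+2\sqrt6$ and any prescribed sequence of meshes, we construct one problem with a measurable coefficient for which the splines are well defined but the discrete controls do not converge to the optimal control. Moving each grid node by at most $H/4$, depending on the coefficient, restores the error $O(H)$ for every fixed contrast.

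## 1. Introduction

We study the optimal control problem (OCP)

$$
\min_{u\in K}\ \tfrac12\|y-y_d\|^2+\tfrac12\|u\|^2\quad\text{subject to}\quad
\begin{cases}-\operatorname{div}(a(x)Dy)=f+u&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega,\end{cases}
\tag{1.1}
$$

on $\Omega=(0,1)^3$. The state space is $V=H_0^1(\Omega;\mathbb R^3)$, with norm $\|\cdot\|_1$. The control space is $U=L^2(\Omega;\mathbb R^3)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. The data $f,y_d$ belong to $U$. We treat two cases.

- **(G)** General systems: $Dy=\nabla y$ and $\mathbb M=\mathbb R^{3\times3}$.
- **(E)** Linear elasticity: $Dy=\frac12(\nabla y+\nabla y^T)$ and $\mathbb M$ is the space of symmetric $3\times3$ matrices.

The space $\mathbb M$ carries the Frobenius product. The first two assumptions below are always in force. The third is used only where stated.

**(A1)** The coefficient $a$ is a measurable field of symmetric linear maps on $\mathbb M$, with $I\le a(x)\le\kappa I$. The number $\kappa>1$ bounds the contrast.

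**(A2)** $K=\{u\in U: u(x)\in K_0\text{ a.e.}\}$, where $K_0\subset\mathbb R^3$ is closed and convex and contains $0$.

**(A3)** The smallest scale of $a$ is at least $\varepsilon$, in the sense that $|a(x)-a(x')|\le|x-x'|/\varepsilon$.

Rough polyharmonic splines were introduced by Owhadi, Zhang and Berlyand [15]. They minimize the $L^2$ norm of $\operatorname{div}(a\nabla\phi)$ subject to prescribed values at coarse nodes. For scalar equations they have energy error $O(H)$ without any regularity of $a$. Related methods replace point values by averages [12, 14].

Chen, Zeng, Liu and Zhang [2] applied RPS and their generalization with patch averages (GRPS) to optimal control. They derived first order estimates for both, observed similar numerical performance, and proposed an extension to elasticity and Stokes equations. Multiscale methods for scalar control problems were later analyzed in [1]. Methods based on averages do extend to elasticity [6]. For scalar equations, Chen and Hou [3] studied energy minimizing bases built from averages over small sets, which lose accuracy as the sets shrink. We know of no upper or lower error bound for RPS applied to systems with rough coefficients.

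Point values are delicate here because systems have no De Giorgi–Nash theorem [4, 13]. Koshelev [8] found the sharp contrast below which all solutions of symmetric systems are Hölder continuous; see also [10]. In three dimensions it is

$$\kappa_*=5+2\sqrt6\approx9.9 .$$

A discontinuous solution, however, only shows that a point value may be undefined. It does not show that a well defined spline space approximates badly.

The purpose of this paper is to find the exact approximation power of that space. Put

$$
\gamma_\kappa=\frac12-\frac{\sqrt{(2\kappa+1)(\kappa+2)}-\sqrt2(\kappa-1)}{2\sqrt\kappa},\qquad
\Gamma_\kappa(t)=\begin{cases}1,&\kappa<\kappa_*,\\ \sqrt{1+\ln t},&\kappa=\kappa_*,\\ t^{\gamma_\kappa},&\kappa>\kappa_*.\end{cases}
\tag{1.2}
$$

The exponent $\gamma_\kappa$ vanishes at $\kappa_*$ and increases to $1/2$. Let $\mathcal E_H(a)$ be the supremum of

$$\|y-y_H\|_1+\|p-p_H\|_1+\|u-u_H\|$$

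over $\|f\|+\|y_d\|\le1$. Here $p$ is the co-state, and the scheme is that of [2] with the global RPS basis on the uniform grid of width $H$. In case (G) we prove, for $\varepsilon\le H$,

$$
c\min\{1,H\Gamma_\kappa(H/\varepsilon)\}\le\sup_{a\text{ satisfying (A1), (A3)}}\mathcal E_H(a)\le C\min\{1,H\Gamma_\kappa(H/\varepsilon)\},
\tag{1.3}
$$

with constants depending only on $\kappa$. Thus a first order estimate uniform in $\varepsilon$ holds in case (G) if and only if $\kappa<\kappa_*$.

In case (E) the lower bound in (1.3) still holds, and the upper bound holds with $(H/\varepsilon)^{1/2}$ in place of $\Gamma_\kappa(H/\varepsilon)$. In both cases, if $\kappa\ge\kappa_*$, a single measurable coefficient can destroy convergence on any prescribed sequence of meshes. Nodes adapted to the coefficient always give first order.

Several tools come from earlier work. The threshold $\kappa_*$ and the use of singular test functions are Koshelev's, and the radial fields in Section 5 are of De Giorgi's type. We do not claim $-\gamma_\kappa$ as a new regularity exponent. Recovering a coefficient from a gradient and a flux, and accumulating singularities, follow [16, 7]. Neutral inclusions go back to [5]. Square summable singular values are a familiar condition for sampling [9]. What we add is an estimate without loss at the limiting exponent, the $\sqrt{\ln}$ growth at $\kappa_*$, and the construction of functions orthogonal to the whole spline space.

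Section 2 reduces the control error to the error of the state equation, and Section 3 defines the splines. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

**Notation.** The constants $c,C>0$ depend only on $\kappa$ unless stated otherwise. The mean of $v$ over a ball $B$ is $v_B$, and $\|\cdot\|_B$ is the $L^2(B)$ norm. We write $B_r=B_r(0)$ and

$$m=\frac{\kappa+1}2,\qquad\theta=\frac{\kappa-1}{\kappa+1}.$$

Then (A1) says that $a=m(I+b)$, with $b$ symmetric and of operator norm $|b|\le\theta$.

## 2. Formulation of the Optimal Control Problem

Let $a(v,w)=\int_\Omega aDv:Dw$ and $\|v\|_a^2=a(v,v)$. By the Poincaré and Korn inequalities, $\|\cdot\|_a$ is equivalent to $\|\cdot\|_1$ on $V$. Let $A=-\operatorname{div}(aD\,\cdot)$, with domain $\mathcal D(A)=\{v\in V:Av\in U\}$, and let $S=A^{-1}$. The solution of (1.1) is characterized by the optimality conditions [11]

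$$
y=S(f+u),\qquad p=S(y-y_d),\qquad(u+p,\tilde u-u)\ge0\quad\forall\tilde u\in K.
\tag{2.1}
$$

The last condition means $u=P(-p)$, where $P$ is the pointwise projection onto $K_0$.

Let $H=1/N$ with an integer $N\ge2$. Let $U_H$ consist of the functions that are constant on the grid cubes of side $H$, and let $\Pi_H$ be the $L^2$ projection onto $U_H$. For a finite dimensional space $V_H\subset V$, let $S_H\rho$ be the $a$-orthogonal projection of $S\rho$ onto $V_H$. The discrete problem is to find $u_H\in K\cap U_H$ such that

$$
y_H=S_H(f+u_H),\qquad p_H=S_H(y_H-y_d),\qquad(u_H+p_H,\tilde u-u_H)\ge0\quad\forall\tilde u\in K\cap U_H.
\tag{2.2}
$$

Define $\mathcal E_H$ as in the introduction, and put

$$e_H=\sup_{\|\rho\|\le1}\|S\rho-S_H\rho\|_a .$$

Clearly $e_H\le C$. The upper bound in the next lemma follows the standard argument, as in [2, Section 4].

**Lemma 2.1.** *We have $c\,e_H\le\mathcal E_H\le C(H+e_H)$. If $f=0$, then $\|u_H\|\le\|S_Hy_d\|$.*

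*Proof.* Let $\|f\|+\|y_d\|\le1$. Comparison with the control $0$ bounds $\|u\|$ and $\|u_H\|$. Hence $\|p_H\|_1\le C$ and $\|\nabla u\|\le\|\nabla p\|\le C$.

Put $F(v)=v+S(S(f+v)-y_d)$, and define $F_H$ in the same way with $S_H$. Since $S_H$ is self-adjoint on $U$,

$$
\begin{aligned}
\|u-u_H\|^2&\le(F_H(u)-F_H(u_H),u-u_H)\\
&=(F_H(u)-F(u),u-u_H)+(F(u),u-u_H)\\
&\quad+(F_H(u_H),u_H-\Pi_Hu)+(p_H-\Pi_Hp_H,\Pi_Hu-u).
\end{aligned}
$$

The second and third terms are nonpositive, because $u_H$ and $\Pi_Hu$ belong to $K$. The first is at most $Ce_H\|u-u_H\|$, and the fourth is at most $CH^2$. This bounds the control error. The other two errors follow from

$$y-y_H=(S-S_H)(f+u)+S_H(u-u_H),\qquad p-p_H=(S-S_H)(y-y_d)+S_H(y-y_H).$$

For the lower bound take $y_d=Sf$. Then $u=0$ and $y=Sf$, and $\|y-y_H\|_a\ge\|Sf-S_Hf\|_a$ because $y_H\in V_H$.

Finally, let $f=0$. Taking $\tilde u=0$ in (2.2) gives $\|u_H\|^2+\|S_Hu_H\|^2\le(S_Hy_d,u_H)$. ∎

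## 3. Numerical Homogenization and Rough Polyharmonic Splines

Call $x\in\Omega$ *regular* for $a$ if the limit $v(x):=\lim_{r\to0}v_{B_r(x)}$ exists for every $v\in\mathcal D(A)$. By the Banach–Steinhaus theorem, $v\mapsto v(x)$ is then bounded with respect to $\|Av\|$. Under (A3) we have $\mathcal D(A)\subset H^2_{\rm loc}$, so every point is regular.

Given finitely many regular nodes, define

$$
V_f=\{v\in\mathcal D(A):v=0\text{ at all nodes}\},\qquad
V_H=\{\phi\in\mathcal D(A):(A\phi,Av)=0\ \ \forall v\in V_f\}.
$$

The elements of $V_H$ are exactly the minimizers of $\|A\phi\|$ with given nodal values. Thus $V_H$ is the global RPS space of [15, 2], with three values per node.

Unless stated otherwise, the nodes are the $(N-1)^3$ interior grid points $\mathbf x_i$. The balls $B^i=B_{H/2}(\mathbf x_i)$ are disjoint and lie in $\Omega$. The following two lemmas are our criteria for upper and lower bounds.

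**Lemma 3.1.** *Take one regular node $\tilde{\mathbf x}_i$ in each $B^i$. Suppose that, for some $\Gamma\ge1$, all $i$ and all $v\in\mathcal D(A)$,*

$$
|v(\tilde{\mathbf x}_i)-v_{B^i}|\le\Gamma H^{-1/2}\big(\|\nabla v\|_{B^i}+H\|Av\|_{B^i}\big).
\tag{3.1}
$$

*Then $e_H\le C\min\{1,\Gamma H\}$.*

*Proof.* Let $v\in V_f$. The cubes $Q_i=\mathbf x_i+(-H,H)^3$ cover $\Omega$ with bounded overlap, and

$$\|v\|_{Q_i}\le CH\|\nabla v\|_{Q_i}+CH^{3/2}|v_{B^i}|.$$

By (3.1), $\|v\|\le C\Gamma H(\|v\|_a+H\|Av\|)$. Together with $\|v\|_a^2\le\|Av\|\|v\|$, this gives $\|v\|_a\le C\Gamma H\|Av\|$.

Now write $S\rho=\phi+v$ with $\phi\in V_H$ and $v\in V_f$. Then $\|Av\|\le\|\rho\|$ and $\|S\rho-S_H\rho\|_a\le\|v\|_a$. ∎

**Lemma 3.2.** *If $w\in V$ and $Sw$ vanishes at all nodes, then for all $\rho\in U$,*

$$
|(\rho,w)|\le\|S\rho-S_H\rho\|_a\|w\|_a,\qquad\|S_H\rho\|_a\le\|S\rho-w\|_a.
\tag{3.2}
$$

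*In particular, $\|w\|\le e_H\|w\|_a$. Moreover, $e_H\ge cH$ for every choice of $(N-1)^3$ regular nodes.*

*Proof.* For $\phi\in V_H$ we have $a(\phi,w)=(A\phi,ASw)=0$. Both inequalities follow from this orthogonality.

For the last claim, consider the vector fields spanned by products of sines $\sin(\pi k_jx_j)$ with $1\le k_j\le N$. They form a space of dimension $3N^3>\dim V_H$. Hence one of them, $w\ne0$, is $a$-orthogonal to $V_H$. It satisfies (3.2) and $\|w\|_a\le CN\|w\|$. ∎

## 4. Convergence Analysis

For $-\frac12\le s\le1$ define

$$
k(s)=\frac{2-s-s^2}{\sqrt{(2+s^2)(2+(1+s)^2)}}=\cos\Big(\arctan\frac s{\sqrt2}+\arctan\frac{1+s}{\sqrt2}\Big).
$$

This function decreases from $1$ to $0$, and $k'<0$ on $(-\frac12,1]$. With $\alpha=1+2s$, the equation $k(s)=\theta$ becomes

$$\frac{4\sqrt2\,\alpha}{9-\alpha^2}=\frac{2\sqrt\kappa}{\kappa-1}.$$

Its solution is $s=-\gamma_\kappa$. Since $k(0)^2=2/3$, the value $s=0$ corresponds to $\kappa=\kappa_*$.

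### 4.1. Local estimates

Let $a$ satisfy (A1) on $B_1$. Let $\mathcal W$ be the Hilbert space of all $v\in H^1(B_1;\mathbb R^3)$ with mean zero and $Av\in L^2(B_1)$, normed by

$$\mathcal N(v)^2=\|\nabla v\|_{B_1}^2+\|Av\|_{B_1}^2 .$$

Fix $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$. We write $r=|x|$, and $\bar v(r)$ is the mean of $v$ over $\partial B_r$.

**Lemma 4.1.** *Consider case (G), and assume $s:=-\gamma_\kappa\le1/8$. For $v\in\mathcal W$ and $0<r_0\le1/2$,*

$$
\|\nabla v\|_{B_{r_0}}\le Cr_0^{s+1/2}\mathcal N(v),\qquad
|\bar v(r_0)|\le C\Big(\int_{r_0}^1r^{2s-1}dr\Big)^{1/2}\mathcal N(v).
\tag{4.1}
$$

*Proof.* Put $z=\chi v$, $\tilde z=z-\bar z$, $\alpha=1+2s>0$, and

$$\omega(r)=\max\{r,r_0\}^{-\alpha},\qquad\lambda=\Big(\frac{2+(1+s)^2}{2+s^2}\Big)^{1/2}.$$

We use the test function

$$\varphi=\omega\tilde z-\lambda\int_r^1\omega(r')\bar z'(r')\,dr'\in H_0^1(B_1;\mathbb R^3).$$

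By (A1) and Young's inequality,

$$
\frac1m\,a\nabla z:\nabla\varphi\ge\nabla z:\nabla\varphi-\frac\theta2\Big(\lambda\omega|\nabla z|^2+\frac{|\nabla\varphi|^2}{\lambda\omega}\Big).
\tag{4.2}
$$

Integrate the right side over $\partial B_r$. The gradients of the radial and mean-free parts are orthogonal there, so their contributions separate. The radial part contributes $\lambda(1-\theta)\omega\int_{\partial B_r}|\bar z'|^2$. For the mean-free part let

$$
X=\int_{\partial B_r}|\nabla\tilde z|^2,\qquad Y=\frac1r\int_{\partial B_r}\tilde z\cdot\partial_r\tilde z,\qquad Z=\frac1{r^2}\int_{\partial B_r}|\tilde z|^2.
$$

For $r<r_0$ its contribution is $\beta\omega X$, where $\beta=1-\frac\theta2(\lambda+\lambda^{-1})$. For $r>r_0$ it is $\omega Q$, where

$$Q=X-\alpha Y-\frac\theta2\big(\lambda X+\lambda^{-1}(X-2\alpha Y+\alpha^2Z)\big).$$

Since $\theta=k(s)$, this linear form vanishes at $(X,Y,Z)=(2+s^2,s,1)$. Comparing the coefficients of $X$ and $Y$ therefore gives

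$$Q=\beta\big(X-2sY+(s^2-2)Z\big)-\nu(Y-sZ),\qquad\nu=\alpha(1-\theta/\lambda)-2s\beta .$$

Substituting the values of $\theta$ and $\lambda$, we find

$$
\beta=\frac\alpha2\Big(\frac s{2+s^2}+\frac{1+s}{2+(1+s)^2}\Big),\qquad
\nu=\alpha\Big(\frac{(1+s)^2}{2+(1+s)^2}-\frac{s^2}{2+s^2}\Big).
$$

Both numbers are positive, because $|s|<1+s<\sqrt2$.

The first nonzero eigenvalue of the Laplacian on the unit sphere is $2$. With $\nabla_T$ the tangential gradient, it follows that

$$
X-2sY+(s^2-2)Z=\int_{\partial B_r}\Big(\Big|\partial_r\tilde z-\frac sr\tilde z\Big|^2+|\nabla_T\tilde z|^2-\frac2{r^2}|\tilde z|^2\Big)\ge0.
$$

For $r>r_0$ we also have $\omega(Y-sZ)=\frac12(r^{1-\alpha}Z)'$, and $Z(1)=0$. Hence $\int_{r_0}^1\omega Q\,dr\ge0$, and (4.2) yields

$$
r_0^{-\alpha}\int_{B_{r_0}}|\nabla z|^2+\int_{B_1}\omega|\bar z'|^2\le C\int_{B_1}a\nabla z:\nabla\varphi .
\tag{4.3}
$$

To bound the right side, use the product rule:

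$$
\int aD(\chi v):D\varphi=\int\big(\chi Av-(aDv)\nabla\chi\big)\cdot\varphi+\int a\big(D(\chi v)-\chi Dv\big):D\varphi .
\tag{4.4}
$$

The field $D(\chi v)-\chi Dv$ contains no derivative of $v$ and vanishes on $B_{1/2}$. Hardy's inequality gives $\|\varphi\|_{B_1}\le C\|r\nabla\varphi\|_{B_1}$. The Poincaré inequality on spheres gives $\|r\nabla\varphi\|_{B_1}\le C\|r^{-2s}\nabla z\|_{B_1}$. So the right side of (4.3) is at most

$$C\mathcal N(v)\|r^{-2s}\nabla z\|_{B_1}.$$

If $s\le0$, this is at most $C\mathcal N(v)^2$. If $0<s\le1/8$, then $a$ also satisfies (A1) with $\kappa_*$. The case $s=0$ then gives $\|\nabla z\|_{B_r}^2\le Cr\mathcal N(v)^2$. Summing over dyadic shells, we again obtain the bound $C\mathcal N(v)^2$.

The first inequality in (4.1) now follows from (4.3). The second follows from $\bar v(r_0)=-\int_{r_0}^1\bar z'\,dr$ and the Cauchy–Schwarz inequality. ∎

**Lemma 4.2.** *In both cases (G) and (E), at least half of the points $x\in B_{1/2}$, by measure, have the following property. For every $v\in\mathcal W$, the limit $v(x)=\lim_{r\to0}v_{B_r(x)}$ exists and $|v(x)|\le C\mathcal N(v)$.*

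*Proof.* Identity (4.4) holds in both cases, for all $\varphi\in H_0^1(B_1)$. It writes the map $\mathcal W\ni v\mapsto\chi v\in H_0^1(B_1)$ as a sum of two operators. One factors through the embedding $L^2\subset H^{-1}$, and the other through $H^1\subset L^2$. All remaining factors have norm at most $C$.

In three dimensions these embeddings have singular values $O(j^{-1/3})$. After composition with $H_0^1\subset L^2$, the singular values are at most $Cj^{-2/3}$. They are therefore square summable.

Let $(v_j)$ be an orthonormal basis of $\mathcal W$. Then $G=(v_j)_j$ has norm at most $C$ in $L^2(B_{1/2};\ell^2)$. At every Lebesgue point $x$ of $G$, all the limits exist and $|v(x)|\le|G(x)|\mathcal N(v)$. Chebyshev's inequality finishes the proof. ∎

### 4.2. A priori error estimates

**Theorem 4.1.** *Assume (A1) and (A2).*

1. *In case (G) with $\kappa<\kappa_*$, the grid nodes are regular and $\mathcal E_H\le CH$.*
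2. *In case (G), under (A3) with $\varepsilon\le H$, we have $\mathcal E_H\le C\min\{1,H\Gamma_\kappa(H/\varepsilon)\}$.*
3. *In case (E), under (A3) with $\varepsilon\le H$, we have $\mathcal E_H\le C\min\{1,H(H/\varepsilon)^{1/2}\}$.*
4. *In both cases and for every $\kappa$, there are regular nodes $\tilde{\mathbf x}_i\in B_{H/4}(\mathbf x_i)$ for which $\mathcal E_H\le CH$. The node $\tilde{\mathbf x}_i$ depends only on the restriction of $a$ to $B^i$.*

*Proof.* Rescale $B^i$ to $B_1$. By Lemmas 2.1 and 3.1, it suffices to bound the nodal value of $v\in\mathcal W$ by $C\Gamma\mathcal N(v)$, with the appropriate $\Gamma$. Part 4 is thus a consequence of Lemma 4.2.

For part 1, increase $\kappa$ if necessary so that $0<s\le1/8$. By (4.1) and the Poincaré inequality,

$$|v_{B_r}-v_{B_{r'}}|\le Cr^s\mathcal N(v)\qquad(r/2\le r'\le r\le1).$$

Hence the means converge, and their limit is bounded by $C\mathcal N(v)$.

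For parts 2 and 3, put $r_0=\varepsilon/(4H)$. The rescaled coefficient has Lipschitz constant at most $1/r_0$. The interior $H^2$ estimate and the embedding $H^2\subset C^0$ give

$$
\operatorname{osc}_{B_{r_0}}v\le C\big(r_0^{-1/2}\|\nabla v\|_{B_{2r_0}}+r_0^{1/2}\|Av\|_{B_{2r_0}}\big).
\tag{4.5}
$$

In part 2 we may assume $\kappa\ge\kappa_*$. Then (4.1) and (4.5) give

$$|v(0)|\le C\Big(r_0^s+\Big(\int_{r_0}^1r^{2s-1}dr\Big)^{1/2}\Big)\mathcal N(v)\le C\Gamma_\kappa(H/\varepsilon)\mathcal N(v).$$

In part 3, combine (4.5) with $|v_{B_{r_0}}|\le Cr_0^{-1/2}\|v\|_{L^6(B_1)}\le Cr_0^{-1/2}\mathcal N(v)$. ∎

## 5. Lower Bounds and Examples

Everything in this section applies to both (G) and (E). By Lemma 3.2, we need a slowly varying $w$ such that $Sw$ vanishes at all nodes. We place at each node an inclusion that moves the nodal value of $Sw$ to zero. It changes neither $w$ nor the values of $Sw$ outside the inclusion.

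### 5.1. Construction of the inclusions

For $E,\Sigma\in\mathbb M$ put

$$\operatorname{gap}(E,\Sigma)=\theta|E|-|\Sigma-E|.$$

For $E\ne0$ and $F\in\mathbb M$, define a symmetric map on $\mathbb M$ by

$$b(E,F)M=\frac{(E:M)F+(F:M)E-(E:F)M}{|E|^2}.$$

It sends $E$ to $F$. On a plane containing $E$ and $F$ it has trace zero, so its eigenvalues there are $\pm|F|/|E|$. On the orthogonal complement it is multiplication by $-(E:F)/|E|^2$. Consequently, if $\operatorname{gap}(E,\Sigma)>0$, then

$$
a=m\big(I+b(E,\Sigma-E)\big)\quad\text{satisfies}\quad I<a<\kappa I,\qquad aE=m\Sigma .
\tag{5.1}
$$

It therefore suffices to construct a displacement and a divergence-free flux with positive gap.

**Lemma 5.1.** *Let $\kappa\ge\kappa_*$, and let $\bar E,\bar\Sigma\in\mathbb M$ have positive gap. There are $\tau,c_0,C_0>0$, depending only on $\kappa,\bar E,\bar\Sigma$, with the following property.*

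*For every $T\ge3$ and $\xi\in\mathbb R^3$ with $|\xi|\le c_0\Gamma_\kappa(e^T)$, there are smooth fields $W:\mathbb R^3\to\mathbb R^3$ and $\Xi:\mathbb R^3\to\mathbb M$ that vanish outside $B_1$ and satisfy $W(0)=\xi$ and $\operatorname{div}\Xi=0$. The fields $E=\bar E+DW$ and $\Sigma=\bar\Sigma+\Xi$ satisfy*

$$
\operatorname{gap}(E,\Sigma)\ge\tau,\qquad|\nabla E|+|\nabla\Sigma|\le C_0e^T|E|\qquad\text{on }\mathbb R^3.
\tag{5.2}
$$

*Proof.* Steps 1 and 2 treat $\bar E=\bar\Sigma=I_3$, the identity matrix. Write $\gamma=\gamma_\kappa\ge0$, $n=x/r$ and $t=-\ln r$. A dot denotes $d/dt$ and a prime denotes $d/dr$. Put

$$[\sigma_1,\sigma_2]=\sigma_1\,n\otimes n+\sigma_2(I_3-n\otimes n).$$

This matrix has squared norm $\sigma_1^2+2\sigma_2^2$. For radial functions $\sigma_1,\sigma_2$, the field is divergence-free if and only if $\sigma_2=\sigma_1-\dot\sigma_1/2$.

*Step 1: radial growth.* Let $0<\eta\le1$. Let $\ell$ be the convolution of

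$$\big(\min\{\eta(t-1),\ \eta(T-1-t),\ \ln T\}\big)_+$$

with a fixed nonnegative mollifier supported in $(-1,1)$. The function $\mu=e^{-\ell}$ equals $1$ outside $(0,T)$. It satisfies

$$\frac1T\le\mu\le1,\qquad|\dot\mu|\le\eta\mu,\qquad|\ddot\mu|\le C,\qquad\int_0^T\mu\,dt\le\frac C\eta .$$

Define functions of $t$ by

$$s=-\gamma+(1+\gamma)\mu,\qquad q=\frac{2(1+2s)}{2+(1+s)^2},\qquad\Lambda=\exp\int_0^t(1-s),$$

and set

$$E_0=D(\Lambda x)=\Lambda[s,1],\qquad\Sigma_0=\Lambda\Big[q,\frac{(1+s)q-\dot q}2\Big].$$

Then $\operatorname{div}\Sigma_0=0$. Both fields equal $I_3$ for $r\ge1$. For $r\le e^{-T}$ they equal one constant multiple of $I_3$. Expanding the squares gives

$$(q-s)^2+2\Big(\frac{(1+s)q}2-1\Big)^2=k(s)^2(2+s^2).$$

Moreover $\theta-k(s)=k(-\gamma)-k(s)\ge c\mu$ and $|\dot q|\le C\eta\mu$, with constants independent of $\eta$. We can therefore fix $\eta$, depending only on $\kappa$, so that

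$$
\operatorname{gap}(E_0,\Sigma_0)\ge\Lambda\big(\sqrt2(\theta-k(s))-|\dot q|/\sqrt2\big)\ge c\Lambda\mu .
\tag{5.3}
$$

The bound on $\int\mu$ gives

$$
\Lambda\ge ce^{(1+\gamma)t}\qquad(0\le t\le T+1).
\tag{5.4}
$$

Since $\mu\ge e^{-\eta t}$ for $t\ge0$, we have $\Lambda\mu\ge c$ on $[0,T]$. Outside this interval $\Lambda\mu\ge1$.

*Step 2: moving the center.* Fix a nonzero $\zeta_0\in C_c^\infty(0,1)$ with $0\le\zeta_0\le1$, and put

$$
\zeta(t)=\begin{cases}\zeta_0(t-T),&\kappa>\kappa_*,\\ T^{-1/2}\zeta_0(t/T),&\kappa=\kappa_*,\end{cases}
\qquad h(r)=\int_{-\infty}^{-\ln r}\zeta(t)\Lambda(t)e^{-t}dt .
$$

The function $h$ vanishes for $r\ge1$ and is constant near $0$. It satisfies $h'=-\zeta\Lambda$. By (5.4), $h(0)\ge c\Gamma_\kappa(e^T)$.

For $g\in\mathbb R^3$ let $\phi=(g\cdot x)h$, and define

$$E_1=D(hg),\qquad\Sigma_1=\tfrac12(\nabla^2\phi-\Delta\phi\,I_3).$$

The field $\Sigma_1$ is symmetric and divergence-free. Since $\nabla^2\phi$ involves only $h'$ and $rh''$,

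$$
|E_1|+|\Sigma_1|\le C|g|\Lambda(|\zeta|+|\dot\zeta|).
\tag{5.5}
$$

We claim that there is $c_1=c_1(\kappa)>0$ such that

$$
\operatorname{gap}(E_0+E_1,\Sigma_0+\Sigma_1)\ge c\Lambda\mu\qquad\text{whenever }|g|\le c_1.
\tag{5.6}
$$

If $\kappa>\kappa_*$, then $\mu=1$ on the support of $\zeta$, and the claim follows from (5.3) and (5.5).

If $\kappa=\kappa_*$, we need a cancellation. Consider the quadratic form $\Phi(E,\Sigma)=\theta^2|E|^2-|\Sigma-E|^2$. By (5.3), $\Phi(E_0,\Sigma_0)\ge c\Lambda^2\mu$. In the present case $\theta^2=2/3$, $s=\mu$ and $q=2/3+O(\mu)$. Hence

$$
\Sigma_0-E_0=\tfrac23\Lambda[1,-1]+O(\Lambda\mu),\qquad
\theta^2E_0+\Sigma_0-E_0=\tfrac23\Lambda[1,0]+O(\Lambda\mu).
$$

Direct calculation gives

$$[1,0]:E_1=(g\cdot n)h',\qquad[1,-1]:\Sigma_1=\partial_r^2\phi=(g\cdot n)(2h'+rh'').$$

The part of $\Phi(E_0+E_1,\Sigma_0+\Sigma_1)$ that is linear in $g$ is therefore

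$$
2(\theta^2E_0+\Sigma_0-E_0):E_1-2(\Sigma_0-E_0):\Sigma_1=-\tfrac43\Lambda(g\cdot n)(h'+rh'')+O(|g|\Lambda^2\mu).
$$

Now $h'+rh''=\Lambda(\dot\zeta-s\zeta)=O(\Lambda\mu)$, because $|\dot\zeta|\le C/T\le C\mu$. So the linear part is $O(|g|\Lambda^2\mu)$. By (5.5), the quadratic part is bounded by $C|g|^2\Lambda^2/T\le C|g|^2\Lambda^2\mu$. Thus $\Phi\ge c\Lambda^2\mu$ persists for small $|g|$. Dividing by $\theta|E|+|\Sigma-E|\le C\Lambda$ proves (5.6).

Now take

$$W=(\Lambda-1)x+hg,\qquad\Xi=\Sigma_0+\Sigma_1-I_3,\qquad g=\xi/h(0).$$

For small $c_0$ we have $|g|\le c_1$ and $|E|\ge\Lambda$. The first bound in (5.2) follows from (5.6) and $\Lambda\mu\ge c$. The fields $E,\Sigma$ are constant for $r\le e^{-T-1}$ and for $r\ge1$. In between, $|\nabla E|+|\nabla\Sigma|\le C\Lambda/r$. This gives the second bound.

*Step 3: general exterior fields.* For $M\in\mathbb M$ put $\hat M=\frac12(\operatorname{tr}M)I_3-M^T$. With the Levi-Civita symbol $\epsilon_{ijk}$, define

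$$\Psi[M]_{ij}=\sum_{k,l,k',l'}\epsilon_{ikk'}\epsilon_{jll'}\hat M_{k'l'}\,\partial_k\partial_l\big(\chi|x|^2/2\big).$$

This field is $\mathbb M$-valued, divergence-free and supported in $B_1$. It equals $M$ on $B_{1/2}$.

The open set of pairs with positive gap is connected. Indeed, a segment joins $(E,\Sigma)$ to $(E,E)$ within the set, and $\mathbb M\setminus\{0\}$ is connected. Choose a path in it from $(\bar E,\bar\Sigma)$ to $(I_3,I_3)$, and subdivide the path by points $(E^j,\Sigma^j)$, $0\le j\le J$. Let $W_*,\Xi_*$ be the fields from Step 2, and put

$$
\begin{aligned}
W(x)&=\sum_{j<J}\chi(2^jx)(E^{j+1}-E^j)x+2^{-J}W_*(2^Jx),\\
\Xi(x)&=\sum_{j<J}\Psi[\Sigma^{j+1}-\Sigma^j](2^jx)+\Xi_*(2^Jx).
\end{aligned}
$$

In the shell $2^{-j-1}\le r\le2^{-j}$ with $j<J$, the pair $(E,\Sigma)$ differs from $(E^j,\Sigma^j)$ by at most a constant times the step size. For a fine subdivision, its gap is therefore bounded below. In $B_{2^{-J}}$ it is the rescaled pair from Step 2. Finally $W(0)=2^{-J}W_*(0)$. Since $J$ does not depend on $T$ or $\xi$, the lemma follows. ∎

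**Lemma 5.2.** *Take $\kappa,\bar E,\bar\Sigma,\tau,c_0$ as in Lemma 5.1. Let $a_0$ satisfy (A1), let $A_0$ be its operator, and let $v_0\in\mathcal D(A_0)$. Assume that $a_0$ and $v_0$ are smooth near the closure of $B=B_R(\mathbf x)\Subset\Omega$. Suppose that, for some $\lambda>0$ and $T\ge3$,*

$$
\Big|\frac{Dv_0}\lambda-\bar E\Big|+\Big|\frac{a_0Dv_0}{m\lambda}-\bar\Sigma\Big|\le\frac\tau4\ \text{ in }B,\qquad|v_0(\mathbf x)|\le c_0\lambda R\,\Gamma_\kappa(e^T).
\tag{5.7}
$$

*Then there are a coefficient $a$ and a function $v\in\mathcal D(A)$, equal to $a_0$ and $v_0$ outside $B$, such that*

$$Av=A_0v_0,\qquad v(\mathbf x)=0.$$

*In $B$, the coefficient is smooth and $I<a<\kappa I$. If $a_0=mI$ near $\bar B$, then $a$ is smooth across $\partial B$, and in $B$*

$$|\nabla a|\le C\big(e^T/R+\sup\nolimits_B|\nabla^2v_0|/\lambda\big),$$

*where $C$ depends on $\kappa,\bar E,\bar\Sigma$.*

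*Proof.* Apply Lemma 5.1 with $\xi=-v_0(\mathbf x)/(\lambda R)$, and set

$$v=v_0+\lambda R\,W\Big(\frac{x-\mathbf x}R\Big),\qquad\sigma=\frac{a_0Dv_0}m+\lambda\,\Xi\Big(\frac{x-\mathbf x}R\Big).$$

Then $v(\mathbf x)=0$. By (5.2) and (5.7), $\operatorname{gap}(Dv,\sigma)\ge\lambda\tau/2$ in $B$. Define $a$ in $B$ by applying (5.1) to $(Dv,\sigma)$. Then $aDv=m\sigma$ throughout $\Omega$, and $\operatorname{div}\Xi=0$ gives $Av=A_0v_0$.

Suppose that $a_0=mI$ near $\bar B$. There $\sigma-Dv$ is smooth and vanishes outside $B$, so $a$ is smooth across $\partial B$. The map $b(E,F)$ is homogeneous of degree zero and smooth for $E\ne0$. Hence

$$|\nabla a|\le C\,\frac{|\nabla Dv|+|\nabla\sigma|}{|Dv|}.$$

The field $E$ of Lemma 5.1 satisfies $|E|\ge\tau$, so $|Dv|\ge\lambda|E|/2$. The gradient bound now follows from (5.2). ∎

### 5.2. The exact convergence rate

**Theorem 5.1.** *Let $\kappa>1$ and $0<\varepsilon\le H$, and assume (A2). In both cases (G) and (E), there is a smooth coefficient satisfying (A1) and (A3) such that, for the grid nodes,*

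$$\mathcal E_H\ge c\,e_H\ge c\min\{1,H\Gamma_\kappa(H/\varepsilon)\}.$$

*Together with Theorem 4.1, this proves (1.3) in case (G).*

*Proof.* By Lemmas 2.1 and 3.2, it remains to bound $e_H$ for $\kappa\ge\kappa_*$. For $H\le L\le1$ put

$$v_0=\psi\mathbf b,\qquad\psi=\prod_{j=1}^3\sin^3(\pi x_j),\qquad\mathbf b=\big(\cos(x_3/L),\sin(x_3/L),0\big).$$

Let $a_0=mI$ and $w=A_0v_0$. Since $\psi$ vanishes to third order on $\partial\Omega$, we have $w\in V$. Also $\|w\|_1\le CL^{-3}$.

With $\mathbf e_3=(0,0,1)$, we have $\nabla v_0=\mathbf b\otimes\nabla\psi+\psi\,\partial_3\mathbf b\otimes\mathbf e_3$. The symmetric parts of these two terms are orthogonal, because $\mathbf b$ is perpendicular to $\partial_3\mathbf b$ and to $\mathbf e_3$. Thus

$$
|Dv_0|^2\ge\tfrac12\big(|\nabla\psi|^2+\psi^2/L^2\big).
\tag{5.8}
$$

In particular, $\|w\|\ge m\|Dv_0\|^2/\|v_0\|\ge cL^{-2}$. Therefore

$$
\|w\|\ge cL\|w\|_1 .
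\tag{5.9}
$$

Let $d$ be the distance to $\partial\Omega$. The formula for $\psi$ gives $\psi+|\nabla\psi|\ge c\psi/d$, and $|\nabla^j\psi|\le C\psi d^{-j}$ for $j=1,2$. On $B^i$, both $\psi$ and $d$ are comparable to their values at $\mathbf x_i$, and $d\ge H/2$.

Put $\lambda_i=|Dv_0(\mathbf x_i)|$. By (5.8), $\lambda_i\ge c\psi(1/L+1/d)$ on $B^i$. Hence

$$
|v_0(\mathbf x_i)|\le CL\lambda_i,\qquad|\nabla^2v_0|\le C\psi\Big(\frac1L+\frac1d\Big)^2\le\frac{C\lambda_i}H\quad\text{on }B^i.
\tag{5.10}
$$

For each unit matrix $M\in\mathbb M$, Lemma 5.1 applies to $(M,M)$ and gives a number $\tau(M)$. Cover the unit sphere of $\mathbb M$ by finitely many balls with centers $M$ and radii $\tau(M)/16$. Only these finitely many pairs will be used, so all constants depend on $\kappa$ alone.

For each node, choose a ball of this cover that contains $Dv_0(\mathbf x_i)/\lambda_i$. By (5.10), the first condition in (5.7) holds with $\lambda=\lambda_i$ and $R=c_2H$, for a small $c_2<1/2$. The second holds if $L\le c_3H\Gamma_\kappa(e^T)$. Neither $c_2$ nor $c_3$ depends on $L$ or $T$.

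Apply Lemma 5.2 at all nodes. We obtain a smooth coefficient with $|\nabla a|\le C_1e^T/H$, for which $Sw$ vanishes at all nodes. Choose

$$e^T=\frac H{C_1\varepsilon},\qquad L=\min\{1,c_3H\Gamma_\kappa(e^T)\}.$$

If $T\ge3$ and $L\ge H$, the construction applies and (A3) holds. Lemma 3.2 and (5.9) then give $e_H\ge cL$, which is the assertion. Otherwise $\Gamma_\kappa(H/\varepsilon)\le C$, and the bound $e_H\ge cH$ for $a=mI$ suffices. ∎

**Remark.** For $\kappa>\kappa_*$ and $\varepsilon=H^{1+\vartheta}$ with $\vartheta\ge0$, the worst-case order in case (G) is exactly $\max\{0,1-\vartheta\gamma_\kappa\}$. For example, $\gamma_{100}\approx0.34$. At contrast $100$, the worst-case error therefore stays bounded away from zero when $\varepsilon\le H^4$. Since $\gamma_\kappa\to1/2$, the exponent $1/2$ in part 3 of Theorem 4.1 is the smallest one valid for all contrasts.

### 5.3. One coefficient for all meshes

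The coefficient in Theorem 5.1 depends on $H$. We now remove this dependence. The set $\mathcal Q$ below can contain all interior nodes of any prescribed sequence of meshes.

**Theorem 5.2.** *Consider case (G) or (E), with $\kappa\ge\kappa_*$. Let $\mathcal Q\subset\Omega$ be countable, $0\ne\rho_0\in U$, and $0<\eta<1$. There are a coefficient satisfying (A1) and a function $0\ne w\in V$ such that all points of $\mathcal Q$ are regular, and the following statements hold for every finite set of nodes in $\mathcal Q$.*

1. *$\|S\rho-S_H\rho\|_a\ge|(\rho,w)|/\|w\|_a$ for all $\rho\in U$. Thus convergence fails for every load outside one hyperplane.*
2. *$\|S_H\rho_0\|_1\le\eta\|S\rho_0\|_1$.*
3. *If $0$ is an interior point of $K_0$, $f=0$ and $y_d=\rho_0$, then $u\ne0$ and $\|u_H\|\le\eta\|u\|$.*

*Proof.* Enlarging $\mathcal Q$ if necessary, enumerate it as distinct points $\mathbf q_1,\mathbf q_2,\dots$. For an operator $F:U\to V$, let $\|F\|$ be its norm. Extending functions by zero, put

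$$[F]_j=\sup_{r>0}\ \sup_{\|\rho\|\le1}\big|(F\rho)_{B_r(\mathbf q_j)}\big| .$$

Fix $\delta>0$. We construct coefficients $a_n$, with operators $A_n$ and $S_n$, and functions $w_n\in C_c^\infty(\Omega;\mathbb R^3)$. They will have the following properties.

- The coefficient $a_n$ satisfies (A1). Near every point of $\mathcal Q$ it is smooth, and $I<a_n<\kappa I$.
- The function $S_nw_n$ vanishes at $\mathbf q_1,\dots,\mathbf q_n$.
- For $n\ge1$, each of the following is at most $2^{-n}\delta$:
$$|\{a_n\ne a_{n-1}\}|,\qquad\|w_n-w_{n-1}\|_1,\qquad\|S_n-S_{n-1}\|,\qquad[S_n-S_{n-1}]_j\quad(j<n).$$

Start with $a_0=mI$ and any $w_0$ with $\|w_0-S_0\rho_0\|_1\le\delta$.

At step $n$, choose a ball around $\mathbf q_n$ in which $a_{n-1}$ is smooth and whose closure contains no earlier point. Choose a smooth $\varphi$ with compact support in this ball so that $v_0=S_{n-1}w_{n-1}+\varphi$ satisfies $Dv_0(\mathbf q_n)\ne0$. We can take $\varphi$ so small that $w_n=w_{n-1}+A_{n-1}\varphi$ meets the required bound.

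The pair $(Dv_0,a_{n-1}Dv_0/m)$ at $\mathbf q_n$ has positive gap. Take it as $(\bar E,\bar\Sigma)$, with $\lambda=1$. The first condition in (5.7) holds for all small $R$. For each such $R$ the second holds for large $T$, because $\Gamma_\kappa$ is unbounded. We exclude the countably many radii for which $\partial B_R(\mathbf q_n)$ meets $\mathcal Q$. Lemma 5.2 then gives a coefficient $a_n$ with the first two properties.

The energy estimate gives

$$\|S_n-S_{n-1}\|\le C\sup_{\|\rho\|\le1}\|DS_{n-1}\rho\|_{B_R(\mathbf q_n)}.$$

The right side does not depend on $T$. It tends to zero with $R$, because $S_{n-1}:U\to V$ is compact.

For $j<n$, the function $(S_n-S_{n-1})\rho$ solves the homogeneous system with the smooth coefficient $a_{n-1}$ in a fixed ball around $\mathbf q_j$. Interior regularity therefore bounds $[S_n-S_{n-1}]_j$ by a multiple of $\|S_n-S_{n-1}\|$, with a factor independent of $R$ and $T$. A sufficiently small $R$ completes the induction.

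By the Borel–Cantelli lemma, $a_n$ converges almost everywhere to a coefficient $a$ satisfying (A1). By dominated convergence,

$$\|S_n\rho-S\rho\|_1\le C\|(a_n-a)DS\rho\|\to0\qquad\text{for every }\rho\in U.$$

Summing the increments gives $\|S-S_0\|\le\delta$, and $[S-S_n]_j\le2^{-n}\delta$ for $n\ge j$. So the means of $S_n\rho$ around $\mathbf q_j$ converge to those of $S\rho$, uniformly in the radius. Each $S_n\rho$ is continuous near $\mathbf q_j$. Hence $\mathbf q_j$ is regular for $a$.

The functions $w_n$ converge in $V$ to some $w$ with $\|w-S_0\rho_0\|_1\le2\delta$. For small $\delta$ we have $w\ne0$. For every $j$,

$$(Sw)(\mathbf q_j)=\lim_n(Sw_n)(\mathbf q_j)=\lim_n\big((S-S_n)w_n\big)(\mathbf q_j)=0.$$

Lemma 3.2 now gives part 1. It also gives

$$
\|S_H\rho_0\|_1\le C\|S\rho_0-w\|_1\le C\delta(1+\|\rho_0\|).
\tag{5.11}
$$

Since $\|S\rho_0\|_1\ge\|S_0\rho_0\|_1-\delta\|\rho_0\|$, part 2 follows for small $\delta$.

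In part 3, (2.1) reads $u=P(S\rho_0-S^2u)$. The projection $P$ is nonexpansive, so

$$C\|u\|\ge\|P(S\rho_0)\|\ge\|P(S_0\rho_0)\|-\delta\|\rho_0\| .$$

Here $P(S_0\rho_0)\ne0$, because $S_0\rho_0\ne0$ and $0$ is an interior point of $K_0$. On the other hand, Lemma 2.1 and (5.11) give $\|u_H\|\le C\delta(1+\|\rho_0\|)$. A small $\delta$ proves part 3. ∎

## 6. Conclusions

For general symmetric systems in three dimensions and the global RPS basis on a uniform grid, the first order estimate of [2] holds uniformly in the coefficient exactly when the contrast bound is below $5+2\sqrt6$. Estimate (1.3) gives the exact worst-case error at and above this value. In that range the method can fail to converge for one fixed coefficient, also in linear elasticity. Adapting each node locally to the coefficient restores first order for every fixed contrast.

Several questions are not settled here. For elasticity we have shown that the critical contrast is at most $5+2\sqrt6$, but we have not found its value. Our examples use anisotropic tensors. Localized bases and the Stokes equations have not been treated.
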